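# Sublinear Graph Constructions for Ray Potentials in Volumetric 3D Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

A ray potential charges a viewing ray according to the first occupied voxel it meets. Savinov, Ladický, Häne and Pollefeys showed that such potentials have a QPBO relaxation whose graph grows linearly with the length of each ray. For $R$ rays in a grid of $V$ voxels this gives $O(RV^{1/3})$ edges.

We show that rays can share most of this graph. If they come from $C$ cameras and their costs change at $S$ positions in total, then $S+\min\{CV,\,V^{1/2}R^{3/4}\}$ edges suffice up to logarithmic factors. Neither rays nor costs are approximated, and persistency is retained. For truncated depth costs the smaller graph can represent exactly the original relaxation. We also prove that the term $S$ is necessary, and that for few cameras the term $CV$ is necessary for every graph whose relaxation is at least as tight. The exponent $3/4$ is optimal for our type of sharing. For arbitrary graphs a gap between $8/11$ and $3/4$ remains.

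## 1. Introduction

This paper concerns the size of the graph needed to reconstruct a volume from costs defined on viewing rays. A pixel carries information about the first surface along its ray and about nothing behind it. Ray potentials model this exactly, but each of them couples all the voxels on a ray. Savinov et al. [1] made them accessible to graph cuts. They replaced the quadratic number of edges of the standard reduction by a linear number per ray, and obtained partial optimality from QPBO [2]. Each ray still receives its own chain of auxiliary variables, even when its cost is constant outside a few short windows. Since rays can outnumber voxels, these chains dominate the graph. One experiment in [1] has 30 images, 50 million voxels and 150 million rays.

We build one graph for all rays together. Inside a stretch of constant cost the order of the voxels is irrelevant, so the stretch can be split into arbitrary, possibly disconnected, blocks. We choose blocks that many rays have in common and represent each of them once. The table compares the numbers of edges for an $n\times n\times n$ grid when each cost changes a bounded number of times. Here $\tilde O$ hides logarithmic factors.

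| Rays | Construction of [1] | This paper |
|---|---|---|
| $R$ rays, $C$ cameras | $O(Rn)$ | $\tilde O(R+\min\{Cn^3,\ n^{3/2}R^{3/4}\})$ |
| $n^3$ rays, $O(1)$ cameras | $O(n^4)$ | $\tilde O(n^3)$ |
| $n^3$ arbitrary rays | $O(n^4)$ | $\tilde O(n^{3.75})$ |
| $n^4$ arbitrary rays | $O(n^5)$ | $\tilde O(n^{4.5})$ |

The construction accepts arbitrary costs, and its size always stays within the linear bound of [1]. For generic costs that change at every voxel there is no saving, and we show that none is possible beyond merging identical ray prefixes.

### 1.1. Related Work

Markov random fields with ray potentials were studied by Liu and Cooper [3]. The graph of [1] builds on the reduction of negative monomials [4] and on merging auxiliary variables [5]. It is a symmetric submodular relaxation in the sense of Kolmogorov [6]. Later work introduced sum-product inference for rays [7] and a continuous formulation with a visibility constraint [8]. These methods also process every voxel of every ray, and we know of no exact graph construction that improves on the linear bound of [1]. Auxiliary variables have been shared between monomials in general reductions [9]. Sparsifiers [10, 11] shrink submodular energies, but preserve their values only approximately.

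Our blocks form a biclique partition of the incidences between rays and voxels. Such partitions are a known tool in graph compression [12] and range searching [13]. Our decomposition for one camera applies standard multi-level segment trees [14]. For arbitrary rays we use layers that become thinner towards a boundary, an idea familiar from halfspace range searching [15]. Sharing pieces of lines also underlies fast Radon transforms, which alter the lines [16, 17], and Khanipov's circuits for exact planar digital lines [18].

Our lower bounds adapt the dimension count of Anthony et al. [19], Erickson's use of boundary incidences against biclique covers [20], and Nechiporuk's idea of finding gates private to each output [21]. The instances are variants of the lattice examples of incidence geometry, where the exponents $1/2$ and $3/4$ also occur [22].

## 2. Ray Energy and Shared Graph Construction

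The volume consists of $V=n^3$ unit voxels, each named by its lowest corner $v=(v_1,v_2,v_3)$. There are $R$ rays, starting at $C$ camera centres. We assume that their supporting lines meet no edge of the grid, so that each ray $r$ has a well-defined sequence of $N_r$ voxels. We begin with two labels, where $x_v=1$ means free and $x_v=0$ means occupied. The data term is
$$
\Psi(\mathbf x)=\sum_r\phi_r(K^r),
$$
where $K^r\in\{0,\dots,N_r-1\}$ is the position of the first occupied voxel, and $K^r=N_r$ if there is none. The costs $\phi_r$ are arbitrary. The full energy adds a local pairwise regularizer, for which standard QPBO needs $O(V)$ further edges.

A *graph* is a quadratic function $Q$ of binary variables whose quadratic coefficients are non-positive. Its *edges* are its non-constant terms, linear terms being terminal edges. A *relaxation* of $\Psi$ is a function $G(\mathbf x,\bar{\mathbf x})=\min_{\mathbf z}Q(\mathbf x,\bar{\mathbf x},\mathbf z)$ given by a graph, such that
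$$
G(\mathbf x,\mathbf 1-\mathbf x)=\Psi(\mathbf x),\qquad
G(\mathbf x,\bar{\mathbf x})=G(\mathbf 1-\bar{\mathbf x},\mathbf 1-\mathbf x).
$$
Every relaxation is submodular, since partial minimization preserves submodularity. One relaxation is *at least as tight* as another if it is at least as large on all partial labellings, that is, whenever $\mathbf x+\bar{\mathbf x}\le\mathbf 1$.

We first write the relaxation of [1] in closed form, omitting the ray index. Put
$$
M_i=\max_{k\ge i}\phi(k),\qquad a_i=M_i-M_{i+1},\qquad b_i=M_i-\phi(i),\qquad P_i=\prod_{j\le i}x_j,
$$
with $P_{-1}=1$. These non-negative $a_i,b_i$ are the output of Algorithm 1 of [1], because by backward induction its updated coefficient $c_i$ equals $M_{i+1}-\phi(i)$. Telescoping gives
$$
\phi(K)=M_0-\sum_i\big(a_iP_i+b_i(1-x_i)P_{i-1}\big).\tag{1}
$$
Let $F_0(\mathbf x,\bar{\mathbf x})$ be the sum of (1) over all rays, with $1-x_i$ replaced by $\bar x_i$. The relaxation of [1] is
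$$
G_0(\mathbf x,\bar{\mathbf x})=\tfrac12\big(F_0(\mathbf x,\bar{\mathbf x})+F_0(\mathbf 1-\bar{\mathbf x},\mathbf 1-\mathbf x)\big).\tag{2}
$$

A position $(r,i)$ is a *breakpoint* if $\phi_r(i)\ne\phi_r(i+1)$. Let $S$ be the number of breakpoints, and let $S^+$ be the number of positions that are breakpoints or have $b_i>0$. Finally, put
$$
\rho=R/n^2,\qquad \Phi=\min\{CV,\ V^{1/2}R^{3/4}\}=V\min\{C,\rho^{3/4}\},\qquad L=\log(2nR).
$$

### 2.1. Construction for 2-label Ray Potentials

**Theorem 1.** *For all rays and all costs:*

*(a) $\Psi$ has a relaxation with $O((S+\Phi)L^3)$ edges.*

*(b) The relaxation $G_0$ itself is given by a graph with $O((S^++\Phi)L^3)$ edges.*

*Both graphs also have $O(\sum_rN_r)$ edges. After adding the regularizer, the voxels with $\bar x_v=1-x_v$ in a minimum cut take their labels from a global minimizer of the energy.*

The construction has five steps:

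1. A graph for rays that are partitioned into shared blocks.
2. Symmetrization and comparison with $G_0$.
3. Splitting each ray into three digital lines.
4. Blocks for the rays of one camera.
5. Blocks for arbitrary rays.

**Step 1: the graph.** Choose a set of positions containing all breakpoints: the $S$ breakpoints for (a), and the $S^+$ positions above for (b). Write $S'$ for its size. Cut each ray after each chosen position and discard the part behind the last cut, where the cost is $\phi_r(N_r)$. This leaves $S'$ *runs*, each of constant cost.

A *block decomposition* partitions each run into non-empty sets of voxels, called blocks. If ray $r$ has $t_r$ blocks, the *size* of the decomposition is
$$
\sum_rt_r+\sum_{\text{distinct blocks }B}|B|.\tag{3}
$$
This is at most $2\sum_rN_r$. We build a graph whose number of edges is linear in (3).

List the blocks $B_1,\dots,B_t$ of a ray run by run. The first block containing an occupied voxel belongs to the same run as the first occupied voxel. The potential is therefore a ray potential in the variables $\prod_{v\in B_s}x_v$, where each block has the cost of its run. Let $\hat a_s,\hat b_s\ge0$ be its coefficients in (1). Fix an order $v^1,\dots,v^{|B|}$ in each distinct block, and define
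$$
Y_s=\prod_{v\in B_1\cup\dots\cup B_s}x_v,\qquad
O_B=\max_{v\in B}\bar x_v,\qquad
H_B=\sum_j\bar x_{v^j}\prod_{k<j}x_{v^k},
$$
$$
F(\mathbf x,\bar{\mathbf x})=\sum_r\Big(M_0+\sum_s\big(-\hat a_sY_s+\hat b_sO_{B_s}(1-Y_{s-1})-\hat b_sH_{B_s}\big)\Big).\tag{4}
$$
If $\bar{\mathbf x}=\mathbf 1-\mathbf x$, then $O_B=H_B=1-\prod_{v\in B}x_v$. So $F(\mathbf x,\mathbf 1-\mathbf x)=\Psi(\mathbf x)$ by (1).

The terms $H_B$ do not depend on the ray and can be collected. Let $w_B$ be the sum of $\hat b_s$ over all uses of $B$. Give each distinct block auxiliary variables $o_B,u_{B,1},\dots,u_{B,|B|}$, and each ray variables $z_1,\dots,z_t$. With $u_{B,0}=z_0=1$, minimize
$$
\sum_r\Big(M_0+\sum_s\big(-\hat a_sz_s+\hat b_so_{B_s}(1-z_{s-1})\big)\Big)-\sum_Bw_B\sum_j\bar x_{v^j}u_{B,j-1}\tag{5}
$$
subject to
$$
u_{B,j}\le u_{B,j-1},\quad u_{B,j}\le x_{v^j},\quad \bar x_{v^j}\le o_B,\quad z_s\le z_{s-1},\quad z_s\le u_{B_s,|B_s|}.
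$$
Expression (5) is non-increasing in the variables $u,z$ and non-decreasing in the variables $o$. The largest feasible $u,z$ and the smallest feasible $o$ are attained together, at
$$
u_{B,j}=\prod_{k\le j}x_{v^k},\qquad z_s=Y_s,\qquad o_B=O_B.
$$
The minimum is thus $F(\mathbf x,\bar{\mathbf x})$ for all $\mathbf x,\bar{\mathbf x}$. Replace each constraint $y\le y'$ by the penalty $\Lambda y(1-y')$, with $\Lambda$ larger than the range of (5). All quadratic coefficients are then non-positive, and the number of edges is linear in (3).

**Step 2: the relaxation.** Define $G$ from $F$ as in (2). Complementing all variables of a graph, including the auxiliary ones, preserves its quadratic coefficients. Hence $G$ is a relaxation, given by two copies of the graph of Step 1.

Persistency follows by the usual argument [2, 6]. Add the QPBO relaxation of the regularizer, let $p=(\mathbf x,\bar{\mathbf x})$ minimize the sum, and put $p^*=(\mathbf 1-\bar{\mathbf x},\mathbf 1-\mathbf x)$. By symmetry and submodularity, $p\wedge p^*$ and $p\vee p^*$ are minimizers too. Taking a join or a meet with a minimizer never increases a submodular function. So for any consistent labelling $y$, the value at $(y\vee(p\wedge p^*))\wedge(p\vee p^*)$ is at most the value at $y$. This point is $y$ overwritten by $\mathbf x$ wherever $\bar x_v=1-x_v$. It remains to take $y$ optimal.

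Now compare $G$ with $G_0$. We have $\hat b_s=b_i$ for every position $i$ in $B_s$. The coefficients $\hat a_s$ and $a_i$ vanish except at the last block and the last position of a run, where $\hat a_sY_s=a_iP_i$.

In case (b), a position $i$ with $b_i>0$ is a run by itself. Indeed, either $i=0$, or $i-1$ is a breakpoint, or $b_{i-1}=b_i>0$. For such a position the last two terms of (4) are
$$
b_i\bar x_i(1-P_{i-1})-b_i\bar x_i=-b_i\bar x_iP_{i-1}.
$$
Thus $F=F_0$ and $G=G_0$.

In case (a), $F$ and $F_0$ agree when $\bar{\mathbf x}=\mathbf 0$ and when $\mathbf x=\mathbf 1$. So $G=G_0$ on all partial labellings that declare no voxel occupied. Elsewhere they may differ, and we do not claim that either is tighter.

It remains to find block decompositions of size $O((S'+CV)L^3)$ and of size $O((S'+V^{1/2}R^{3/4})L^3)$.

**Step 3: digital lines.** The oriented line of a ray enters each of its voxels through a face perpendicular to one axis. Split each run into three parts according to this axis. By symmetry we treat only the first axis.

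Write the line as $(\tau,y(\tau),z(\tau))$, where $y,z$ are affine with slopes $\xi,\eta$. Let $e=0$ if $\tau$ increases along the ray, and $e=1$ otherwise. The line enters $v$ through a face perpendicular to the first axis exactly when
$$
v_2=\lfloor y(v_1+e)\rfloor,\qquad v_3=\lfloor z(v_1+e)\rfloor.\tag{6}
$$
We call the set (6) a *digital line*. It has one voxel for each value of $v_1$, and its part in a run is given by an interval of values of $v_1$. A *dyadic interval* is a set $\{km,\dots,(k+1)m-1\}$ with $m$ a power of two. Empty blocks produced below are discarded.

**Step 4: rays of one camera.** Fix a camera centre $c$ and the value of $e$. Then $y(\tau)=c_2+\xi(\tau-c_1)$, and similarly for $z$. Condition (6) becomes
$$
\xi\in J_v,\qquad\eta\in J'_v,
$$
for intervals $J_v,J'_v$ that do not depend on the ray.

Build a balanced binary tree on the sorted distinct values of $\xi$ among these rays. The leaves in $J_v$ are partitioned by $O(L)$ maximal subtrees. Let $\mathcal N_v$ be the set of their roots. Define $\mathcal N'_v$ in the same way from a tree for $\eta$. For a dyadic interval $I$ of length at most $n$ and nodes $\mu,\nu$ of the two trees, put
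$$
B(I,\mu,\nu)=\{v: v_1\in I,\ \mu\in\mathcal N_v,\ \nu\in\mathcal N'_v\}.
$$
Each voxel lies in $O(L^3)$ of these sets.

Partition the interval of a run into $O(L)$ dyadic intervals $I$. Use the sets $B(I,\mu,\nu)$ for which $\mu$ and $\nu$ lie on the paths from the roots to the slopes of the ray. Every voxel in these sets satisfies (6), and every voxel of this part of the run lies in exactly one of them. A run thus has $O(L^3)$ blocks. Summing over cameras, axes and values of $e$, the size (3) is $O((S'+CV)L^3)$.

**Step 5: arbitrary rays.** We first decompose each of the two planar conditions in (6). Let $m\ge2$ be a power of two, and identify a dyadic interval of length $m$ with $I=\{0,\dots,m-1\}$. An *$\varepsilon$-band* is a set
$$
\{(i,j)\in I\times\mathbb Z:\ \lambda'(i)<j\le\lambda(i)\},
$$
where $\lambda,\lambda'$ are affine, take values in $\frac\varepsilon2\mathbb Z$ at $0$ and at $m$, and satisfy $0<\lambda-\lambda'<2\varepsilon$ on $[0,m]$. We count bands by their pairs $(\lambda,\lambda')$.

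**Lemma 1.** *Let $t=1+\log_2m$.*

*(i) Every set $\{(i,\lfloor\xi i+\xi_0\rfloor):i\in I\}$ is a disjoint union of $2t$ bands, with $\varepsilon\in\{2^{-2},\dots,2^{-t-1}\}$.*

*(ii) For fixed $\varepsilon$, two points whose first coordinates differ by $D\ge1$ lie in $O(m/D)$ common $\varepsilon$-bands.*

*Proof.* (i) Put $f(i)=\lfloor\xi i+\xi_0\rfloor$. We first move the line away from the lattice points. The function
$$
\alpha\mapsto\max_{i\in I}(\alpha i-f(i))-\min_{i\in I}(\alpha i-f(i))
$$
is convex and piecewise linear, tends to infinity with $|\alpha|$, and is less than $1$ at $\xi$. It attains its minimum at a kink, which is a fraction with some denominator $q<m$. The minimum is a multiple of $1/q$, so it is less than $1-1/m$. We can therefore change $\xi,\xi_0$, without changing $f$, so that
$$
\tfrac1{2m}\le\xi i+\xi_0-f(i)\le1-\tfrac1{2m}\qquad(i\in I).\tag{7}
$$

For $-t\le k\le t$ let $\delta_k=2^{-|k|-1}$. Let $\gamma_k=\delta_k$ for $k\le0$ and $\gamma_k=1-\delta_k$ for $k\ge0$. Obtain the affine function $\lambda_k$ from $\xi i+\xi_0-\gamma_k$ by rounding its values at $0$ and $m$ to the nearest multiples of $\delta_k/2$. The error on $[0,m]$ is at most $\delta_k/4$.

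With $\varepsilon=\min(\delta_k,\delta_{k+1})=\gamma_{k+1}-\gamma_k$, we get $\varepsilon/4\le\lambda_k-\lambda_{k+1}\le7\varepsilon/4$. Consecutive functions thus bound disjoint bands. Since $\delta_{\pm t}=1/(4m)$, (7) gives
$$
f(i)-1<\lambda_t(i)<f(i)<\lambda_{-t}(i)<f(i)+1.
$$
The union of the bands therefore consists exactly of the points $(i,f(i))$.

(ii) Both points satisfy $0\le\lambda(i)-j<2\varepsilon$. The slope of $\lambda$ is thus a multiple of $\varepsilon/(2m)$ in an interval of length $4\varepsilon/D$, which leaves $O(m/D)$ choices. Given the slope, there are $O(1)$ choices for $\lambda(0)$, and then $O(1)$ for $\lambda'$. ∎

Put $\ell=\rho^{1/4}$. For a digital line let $\sigma=\lceil\max(1,|\xi|,|\eta|)\rceil$. The line has at most $2n/\sigma+1$ voxels in the grid. Let $m_0$ be the largest power of two not exceeding $\max(1,\ell/\sigma)$, and partition the interval of each run into maximal dyadic intervals of length at most $m_0$. The whole line uses at most $4n/\ell+1$ intervals of length $m_0$, and each run uses at most two of each smaller length. In total there are $O(Rn/\ell+S'L)$ intervals.

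An interval of length one gives a block with one voxel. On a longer interval, apply Lemma 1(i) to both conditions in (6). Each pair of bands gives a block, consisting of the voxels with $(v_1,v_2)$ in the first band and $(v_1,v_3)$ in the second. These blocks partition the runs, and
$$
\sum_rt_r=O\big((Rn/\ell)L^2+S'L^3\big).\tag{8}
$$

Blocks with one voxel contribute no more than (8) to the second sum in (3). For the other blocks $|B|\le2\binom{|B|}2$, so it suffices to count pairs of voxels in a common block. Fix the axis, the length $m\ge2$, and the parameters $\varepsilon,\varepsilon'$ of the two bands.

Every such block lies on a digital line with $\sigma\le\ell/m$. If two of its voxels differ by $D$ in the first coordinate, they differ by at most $\sigma D\le\ell D/m$ in each of the others. The grid contains at most $V(3\ell D/m)^2$ such pairs. Each pair determines the dyadic interval and, by Lemma 1(ii), lies in $O((m/D)^2)$ blocks. The count is therefore at most
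$$
\sum_{D=1}^{m-1}V\Big(\frac{3\ell D}m\Big)^2\,O\Big(\frac{m^2}{D^2}\Big)=O(V\ell^2m).
$$
Summing over the powers of two $m\le\ell$ and over $\varepsilon,\varepsilon'$ gives $O(V\ell^3L^2)$. Since $Rn/\ell=V\ell^3=V^{1/2}R^{3/4}$, the size (3) is
$$
O\big(S'L^3+V^{1/2}R^{3/4}L^2\big).
$$
Taking the smaller of the decompositions from Steps 4 and 5 proves Theorem 1. ∎

### 2.2. Construction for Multi-label Ray Potentials

With semantic labels, the cost $\phi_r(i,l)$ also depends on the label $l$ of the first occupied voxel. As shown in [1], every $\alpha$-expansion move [23] is a 2-label ray problem on the same rays.

When an occupied label $l$ is expanded, the binary value $0$ means switching to $l$. The cost at a voxel position $i\le K^r$ is $\phi_r(i,l)$, and every other outcome has the current cost of the ray. When free space is expanded, the value $1$ means becoming free. A currently occupied position has the cost of its current label. A currently free voxel is fixed to $1$, so its cost can be set equal to that of the next position.

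Theorem 1(a) therefore applies to each move, with $S$ the number of breakpoints of these binary costs. As in [1], partial optimality refers to the move.

## 3. Implementation Details

**Number of breakpoints.** The depth cost of [1] is non-positive, and vanishes outside at most three windows per ray. If a window contains at most $w$ voxels, then $S^+=O(Rw)$ for this cost, and Theorem 1(b) reproduces $G_0$ with $\tilde O(Rw+\Phi)$ edges. Adding a semantic cost that does not depend on depth, as in [8], keeps $S=O(Rw)$. The exception is the free-space move, which adds a breakpoint for each change of occupied label along a ray.

In [1] the semantic cost is also multiplied by the squared depth. This can make every position a breakpoint, and then Theorem 1 saves nothing. Rounding that weight to powers of $1+\epsilon$, for $0<\epsilon\le1$, leaves $O(1+\epsilon^{-1}\log\kappa)$ additional breakpoints per ray, where $\kappa$ is the ratio of the largest to the smallest depth.

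**Running time.** Suppose that $R\le n^{O(1)}$, that rays have rational parameters of $O(\log n)$ bits, and that all costs are integers of $O(\log n)$ bits. Let each run be given by its end voxels and its cost. Then the graph can be built without tracing the rays one by one.

In Step 4 we insert each voxel into its sets, in total time $\tilde O(CV+S')$. In Step 5, let $d=n^{O(1)}$ be a common denominator of $\xi$ and $\xi_0$. Adding $1/(2d)$ to $\xi_0$ gives (7) with $d$ in place of $m$. The same proof then works with $t=1+\lceil\log_2d\rceil=O(L)$. We name each block by its axis, interval and bounding functions, and remove repeated names by sorting. The voxels of a block are the integer solutions of $O(1)$ linear inequalities in three variables. Integer feasibility in fixed dimension takes time polynomial in the bit length [24], so bisection on $v_1$ lists them in time $\tilde O(1+|B|)$.

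A minimum cut in a graph with $E$ edges and polynomially bounded integer capacities can be found in time $E^{1+o(1)}$ with high probability [25]. Each relaxation of Theorem 1 can thus be built and solved in time
$$
(V+S'+\Phi)^{1+o(1)}.
$$
These bounds are asymptotic. We report no experiments, and at moderate resolutions the logarithmic factors may cancel the gain.

## 4. Lower Bounds

**Theorem 2.**

*(a) Fix rays and $S$ positions such that the prefixes ending at these positions are distinct sets of voxels. For almost all costs with these breakpoints, every relaxation has at least $S$ edges.*

*For all $n\ge3$, $C\ge1$ and $R\ge n^2$, each of the following holds for some instance with at most $C$ cameras, at most $R$ rays, one breakpoint per ray, and $S^+=S$.*

*(b) Every block decomposition has size $\Omega(\Phi)$.*

*(c) Every relaxation at least as tight as $G_0$ has $\Omega(V\min\{C,\rho^{8/11},n^{4/3}\})$ edges.*

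Part (c) places no restriction on the auxiliary variables or the weights. It shows that the term $\Phi=CV$ in Theorem 1(b) is optimal, up to logarithmic factors, whenever $C\le\min\{\rho^{8/11},n^{4/3}\}$.

### 4.1. Breakpoints

Modulo constants, $\Psi$ is the sum of $(\phi_r(i+1)-\phi_r(i))P_i$ over the $S$ positions. Distinct monomials are linearly independent, so these functions form a space of dimension $S$.

Now fix the terms of a graph with fewer than $S$ edges, and fix a minimizing assignment of its auxiliary variables for each consistent labelling. The represented function is then linear in the edge weights. Modulo constants, it lies in a subspace of dimension less than $S$. There are countably many such choices, so together they cover a set of measure zero. This proves (a). ∎

### 4.2. Block Decompositions

A *direction* is a rational pair $(\xi,\eta)\in(0,1]^2$. Its *denominator* $q$ is the least common denominator of $\xi$ and $\eta$. To each lattice line $v+\mathbb Z(q,q\xi,q\eta)$ that meets the grid we assign the line with direction $(1,\xi,\eta)$ through
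$$
(v_1+1,\ v_2+\theta,\ v_3+\theta').
$$
Here $\theta,\theta'\in(0,1/q)$ are generic, so the line meets no edge of the grid. It passes through all voxels of the lattice line, which we call its *anchors*.

One direction gives at most $3qn^2$ rays, since the first anchor of a ray in the grid has some coordinate less than $q$. These rays need only one camera: a sufficiently small tilt makes them meet in a distant point without changing their voxels. We argue with the untilted lines.

For a ray $r$ with anchor $v$, define the offsets
$$
g_r(u)=u_2-v_2-\xi(u_1-v_1),\qquad h_r(u)=u_3-v_3-\eta(u_1-v_1).
$$
Both are multiples of $1/q$, and they vanish together exactly at the anchors. If the line passes through the voxel $u$, then $\theta-1-\xi<g_r(u)<\theta$, and similarly for $h_r$. Hence
$$
-2<g_r(u)\le0,\qquad-2<h_r(u)\le0.\tag{9}
$$
Let $u$ be an anchor of $r$ lying on $r'$, and let $u'$ be an anchor of $r'$ lying on $r$. Write $(\xi',\eta')$ for the direction of $r'$. Then $g_r(u')+g_{r'}(u)=(\xi'-\xi)(u'_1-u_1)$, and likewise for $h$. So
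$$
0\le(\xi-\xi')(u'_1-u_1)<4,\qquad0\le(\eta-\eta')(u'_1-u_1)<4.\tag{10}
$$

To prove (b), give every hit the cost $0$ and an entirely free ray the cost $-1$. If $\rho<3$, the $n^2$ rays along the columns of the grid already force size $\Omega(V)$. Otherwise let $\ell=\lfloor\min\{C^{1/3},(\rho/3)^{1/4}\}\rfloor$, and take all rays of all directions with denominator at most $\ell$. There are $\Omega(\ell^3)$ and at most $\ell^3$ such directions, so the limits on cameras and rays are respected. Every voxel is an anchor of one ray per direction. The rays thus have $\Omega(V\ell^3)=\Omega(\Phi)$ anchors in total.

Fix a block $B$. For each ray using $B$, charge its last anchor in $B$ to this use, and charge each of its other anchors in $B$ to that voxel of $B$. Suppose that a voxel is charged by both $r$ and $r'$. Each of them has a later anchor in $B$, and this anchor lies on both rays. Applying (10) in both orders shows that the directions are equal. Since the rays share an anchor, $r=r'$.

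Each voxel of $B$ and each use of $B$ is therefore charged at most once. So (3) is at least the total number of anchors, which proves (b). ∎

### 4.3. Arbitrary Graphs

We will choose a prefix $T_r$ of each ray, with cost $0$ for a hit in $T_r$ and $-1$ otherwise. Then all $b_i$ vanish, and
$$
\Psi(\mathbf x)=-\sum_r\prod_{v\in T_r}x_v.\tag{11}
$$
For any relaxation $G$, submodularity at $(\mathbf x,\mathbf 1-\mathbf x)$ and $(\mathbf 1,\mathbf 0)$, together with symmetry, gives
$$
2G(\mathbf x,\mathbf 0)\le\Psi(\mathbf x)+\Psi(\mathbf 1)=2G_0(\mathbf x,\mathbf 0).
$$
If $G$ is at least as tight as $G_0$, equality holds. Fixing $\bar{\mathbf x}=\mathbf 0$, doubling and subtracting a constant then yields a graph $Q$ with $\min_{\mathbf z}Q(\mathbf x,\mathbf z)=\Psi(\mathbf x)$ and no additional quadratic terms. We bound the size of such graphs.

**Lemma 2.** *Let $Z_r\subseteq T_r$ and $|Z_r|\ge3$ for all $r$. Suppose that:*

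*(H1) $T_{r''}\not\subseteq T_r\cup T_{r'}$ whenever $r''\notin\{r,r'\}$, where $r=r'$ is allowed;*

*(H2) no distinct $r,r'$ satisfy both $|Z_r\cap T_{r'}|\ge2$ and $|Z_{r'}\cap T_r|\ge2$.*

*Then every graph representing (11) has at least $\frac12\sum_r|Z_r|$ quadratic terms.*

*Proof.* Identify an assignment with its set of variables equal to $1$. For sets $A,A'$, the difference
$$
Q(A)+Q(A')-Q(A\cap A')-Q(A\cup A')\tag{12}
$$
is the total absolute weight of the edges between $A\setminus A'$ and $A'\setminus A$. For a set $X$ of voxels, let $W(X)$ be the largest minimizer of $Q$ among the sets whose voxel part is $X$. It exists by submodularity, and $Q(W(X))=\Psi(X)$.

Call a pair $X,X'$ *modular* if $\Psi(X)+\Psi(X')=\Psi(X\cap X')+\Psi(X\cup X')$. For such a pair, (12) vanishes at $W(X),W(X')$, and their intersection and union are minimizers for $X\cap X'$ and $X\cup X'$. Nested sets form a modular pair, so $W$ is monotone. Every modular pair therefore satisfies
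$$
W(X)\cap W(X')=W(X\cap X').\tag{13}
$$

For a ray $r$ put $X_0=T_r\setminus Z_r$ and $W_0=W(X_0)$. For $i\in Z_r$ put $W_i=W(X_0\cup\{i\})$. Define
$$
U_r=W(T_r)\setminus\bigcup_{i\in Z_r}W_i.
$$
We claim that the sets $U_r$ are disjoint. By (H1), the pair $T_r,T_{r'}$ is modular for $r\ne r'$. A node in $U_r\cap U_{r'}$ would thus lie in $W(T_r\cap T_{r'})$. By (H2) we may assume $|Z_r\cap T_{r'}|\le1$. Then $W(T_r\cap T_{r'})$ is contained in one of the sets $W_i$ of $r$, which is a contradiction.

Now fix $r$. By (H1), $\Psi(T_r)=-1$ and $\Psi$ vanishes on proper subsets of $T_r$. As $|Z_r|\ge3$, all pairs $X_0\cup\{i\},X_0\cup\{j\}$ are modular. By (12) and (13), the sets $A_i=W_i\setminus W_0$ are disjoint and no edge joins two of them.

Suppose that no edge joins $A_i$ to $U_r$. Then (12) vanishes at $W_i$ and $W(T_r)\setminus A_i$, so
$$
-1=Q(W(T_r))+Q(W_0)=Q(W_i)+Q(W(T_r)\setminus A_i)\ge\Psi(T_r\setminus\{i\})=0.
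$$
This is impossible, so at least $|Z_r|$ edges touch $U_r$. An edge touches at most two of the sets $U_r$, and the bound follows. ∎

To obtain (H2) from (10), we need many directions among which nearby ones are never ordered in both coordinates.

**Lemma 3.** *There is an absolute constant $\Gamma\in\mathbb N$ such that, for every $\ell=\Gamma H^3$ with $H\in\mathbb N$, there are $\Omega(\ell^{8/3})$ directions with denominators in $[\ell,2\ell]$, no two of which satisfy both $0\le\xi-\xi'<4/\ell$ and $0\le\eta-\eta'<4/\ell$.*

*Proof.* Consider the $\Theta(H^3)$ lines $k_1\xi+k_2\eta=k_0$ with coprime integers $k_1,k_2\in[H,2H]$ and an integer $k_0\in[H/2,H]$. Each contains an integer point $p$ and can be written as $p+\tau(k_2,-k_1)$. Its part with $\xi,\eta>0$ lies in the unit square, and corresponds to an interval of $\tau$ of length between $1/(8H)$ and $1/H$. By coprimality, the denominator of a point equals that of $\tau$.

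Take the points of this part with denominators in $[\ell,2\ell]$. By Möbius inversion, an interval $J$ contains $\Theta(\ell^2|J|)+O(\ell\log\ell)$ reduced fractions with such denominators. For large $\Gamma$, each line therefore has $\Omega(\ell^2/H)$ points, with an absolute implied constant. Their values of $\tau$ are at least $1/(4\ell^2)$ apart.

Put $\zeta=16H/\ell$, which is at most $1/2$ for $\Gamma\ge32$. Delete a point from a line if $|k'_1\xi+k'_2\eta-k'_0|<\zeta$ for another line of the family. Parallel lines delete nothing. For the others, $\Delta=k'_1k_2-k'_2k_1$ satisfies $1\le|\Delta|\le4H^2$, and deletion requires $\Delta\tau$ to be within $\zeta$ of an integer.

For fixed $(k'_1,k'_2)$, this confines $\tau$ to at most $|\Delta|/H+2$ intervals of length $2\zeta/|\Delta|$. Each contains at most $128H\ell/|\Delta|+1\le129H\ell/|\Delta|$ points. A value of $\Delta$ arises from at most two pairs $(k'_1,k'_2)$, since such pairs differ by multiples of $(k_1,k_2)$. A line thus loses at most
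$$
\sum_{(k'_1,k'_2)\ne(k_1,k_2)}129\,\ell\Big(1+\frac{2H}{|\Delta|}\Big)=O\big(\ell H^2+\ell H\log(2H)\big)=O\Big(\frac{\ell^2}{\Gamma H}\Big)
$$
points. For large $\Gamma$ this is at most half of them.

Survivors on different lines differ by at least $4/\ell$ in some coordinate, since otherwise they would have been deleted. For distinct survivors on the same line, $\xi-\xi'$ and $\eta-\eta'$ have opposite signs. The number of survivors is $\Omega(H^2\ell^2)=\Omega(\ell^{8/3})$. ∎

**The instance.** Let $D=\min\{C,\rho^{8/11},n^{4/3}\}$. If $D$ is bounded by a constant, apply Lemma 2 to the $n^2$ columns of the grid with $Z_r=T_r$. This gives $\Omega(V)$ edges.

Otherwise choose the largest $\ell=\Gamma H^3$ with $\ell\le D^{3/8}/16$, and keep at most $\ell^{8/3}$, but $\Omega(\ell^{8/3})$, of the directions of Lemma 3. They need at most $C$ cameras and at most $6n^2\ell^{11/3}\le R$ rays. Moreover $256\ell^2\le n$.

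Fix a direction with denominator $q$. To a ray with anchor $v$ assign the integer
$$
\omega_r=q(v_2-\xi v_1)+q(v_3-\eta v_1),
$$
which does not depend on the choice of anchor. Let $\bar\omega_r\in[0,8q)$ be its residue modulo $8q$. Consider the rays with an anchor in the corner cube $[0,n/4)^3$, and split them into two classes according to whether $\bar\omega_r<4q$. Keep a class whose anchors include at least half of the voxels of that cube.

Let $T_r$ consist of the voxels of $r$ with first coordinate at most
$$
e_r=\lfloor3n/4\rfloor-2\ell\,\bar\omega_r,
$$
and let $Z_r$ be the set of anchors in $T_r$. Since $2\ell\bar\omega_r\le32\ell^2\le n/8$, we have $e_r\ge n/2$. By (9), the ray stays in the grid from its anchor in the corner cube through layer $e_r$. So $T_r$ crosses more than $n/4\ge64\ell^2$ consecutive layers, and $|Z_r|\ge3$. Over all directions,
$$
\sum_r|Z_r|=\Omega(V\ell^{8/3})=\Omega(VD).
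$$

**Condition (H2).** Suppose that $r$ and $r'$ each have two anchors on the other ray. The anchors of one ray are at least $\ell$ apart in the first coordinate. After exchanging the rays if necessary, (10) applies to some $u,u'$ with $u'_1-u_1\ge\ell$. By Lemma 3 the directions are equal. Then $g_r(u')+g_{r'}(u)=0$, and both terms vanish by (9). The same holds for $h$. So $u'$ is an anchor of $r$, and $r=r'$.

**Condition (H1).** Suppose that $T_{r''}\subseteq T_r\cup T_{r'}$ with $r''\notin\{r,r'\}$.

First let all three rays be parallel. The last anchor $u$ in $T_{r''}$ lies, say, in $T_r$. It is not an anchor of $r$, so (9) gives
$$
0<\omega_r-\omega_{r''}=-q\big(g_r(u)+h_r(u)\big)<4q.
$$
Both residues lie in the same half of $[0,8q)$, so $\bar\omega_r>\bar\omega_{r''}$. Then $u_1>e_{r''}-2\ell\ge e_r$, which contradicts $u\in T_r$.

Otherwise one of the two rays, say $r'$, is not parallel to $r''$. One of their slopes then differs by at least $1/(4\ell^2)$. The difference of the corresponding offsets is an affine function of $u_1$ alone, and by (9) its absolute value is less than $2$ at common voxels. The common voxels thus lie in at most $16\ell^2$ consecutive layers. Consequently $T_{r''}$ has at least $24\ell^2\ge12\ell$ consecutive voxels outside $T_{r'}$, and they must lie in $T_r$.

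Along each ray, $u_1+u_2+u_3$ grows by one per step, so these voxels are consecutive on $r$ as well. Anchors recur every $q(1+\xi+\eta)\le6\ell$ steps. The common stretch therefore contains two anchors of each of $r$ and $r''$, contradicting (H2).

Lemma 2 now gives $\Omega(VD)$ edges, which proves (c). ∎

## 5. Conclusion

The graph for ray potentials need not grow with the total length of the rays. Up to logarithmic factors, its size is bounded by the number of changes in the costs plus $\min\{CV,V^{1/2}R^{3/4}\}$, with exact rays, exact costs and the persistency guarantee of QPBO. Both terms are necessary for few cameras, in the sense of Theorem 2, and the second is optimal for block decompositions with any number of cameras.

Two questions remain open. For arbitrary graphs and many cameras, the exponent of $R/n^2$ lies between $8/11$ and $3/4$ when $R\le n^{23/6}$, and for larger $R$ our lower bound no longer grows. We also do not know whether a relaxation at least as tight as $G_0$ can always be obtained with $S$ in place of $S^+$.
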